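\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Sb}{\mathbf S}
\newcommand{\xb}{\mathbf x}
\newcommand{\sv}{\mathbf s}
\newcommand{\vb}{\mathbf v}
\newcommand{\eb}{\mathbf e}
\newcommand{\tb}{{\boldsymbol\theta}}
\newcommand{\K}{\mathcal K}
\newcommand{\NP}{N_{\rm P}}
\newcommand{\NV}{N_{\rm V}}
\newcommand{\NR}{N_{\rm R}}
\newcommand{\cqfd}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\large\bf THE PRICE OF SIGNS AND RANKS FOR A SPHERICAL LOCATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Signs and ranks yield efficient inference on the location of a rotationally symmetric distribution when the Fisher information is finite. We determine what they can achieve without this condition. Let the angular function be known, monotone, and bounded away from zero and infinity, and let the alternative location lie within $\pi/2$ of the null one. We compute the sample size needed by the best test based on signs and ranks, up to one logarithmic factor and constants that depend only on the bounds on the angular function. If the likelihood ratio test needs $N$ observations, signs and ranks need $O(N^{6/5}\log N)$. The exponent $6/5$ is attained in every dimension, although tests that are merely valid under all rotationally symmetric densities need only $O(N)$. For absolutely continuous angular functions built on Cantor sets we obtain the exact exponents, which change regime at Cantor dimension $1/3$. Below this value, linear rank statistics are beaten by a power by a sliding rank statistic. The lower bounds extend to rank-based confidence regions and to estimators with a sign-and-rank representation.
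\end{quotation}

\section{Introduction}

Directions recorded in the earth sciences or in astronomy are often modelled as random points $\Xb$ of the unit sphere $\mathcal S^{k-1}$ of $\R^k$ with a density of the form $f(\xb'\tb)$. The pole $\tb$ is the parameter of interest, and the increasing function $f$ is called the angular function. In such a model the sign
$$\Sb_\tb(\Xb):=\frac{\Xb-(\Xb'\tb)\tb}{\|\Xb-(\Xb'\tb)\tb\|}$$
is uniform on the equator and independent of $\Xb'\tb$ (Watson (1983)). The signs of a sample, together with the ranks of the cosines $\Xb_i'\tb$, therefore have a law that is free of $f$.

Ley, Swan, Thiam and Verdebout (2013) identify these signs and ranks as the maximal invariant for the monotone transformations of the cosines. They show that reducing the data to this invariant is asymptotically harmless: if $f$ is absolutely continuous, with finite Fisher information and a continuous score function, then a linear rank statistic provides an estimator that is efficient at $f$. Paindaveine and Verdebout (2015) give the corresponding tests. These results belong to a general theory for locally asymptotically normal models; see H\'ajek and \v{S}id\'ak (1967) and Hallin and Werker (2003).

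Much less is known outside such models. H\'ajek (1974) proves that two-sample ranks lose nothing in the Bahadur sense at a fixed alternative. Janssen and Mason (1990) study rank tests in non-regular families on the line, notably those with a Weibull-type singularity. Recent work on rough location models uses the full data. Compton and Valiant (2025) show that the two-point testing rate can be attained, up to logarithms, for every known unimodal density on the line. Using staircase densities, they also show that a power of the sample size is lost when a symmetric unimodal density is unknown. Wang and Gao (2026) remove this loss under a monotone hazard rate condition. To our knowledge, none of these works determines how much information the maximal invariant itself retains at a rough density.

The purpose of this paper is to answer that question, and so to find how far the optimality result of Ley et al.\ (2013) extends. We take $f$ to be known, monotone, and bounded away from zero and infinity. We allow every function of the signs and ranks, linear or not. Any loss that we find is then caused by invariance alone.

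Our first result concerns each individual $f$. Let $\NR$ be the number of observations with which signs and ranks can detect a rotation of the pole through an angle $\delta\le\pi/2$. We define a number $N_*$ through an explicit quadratic functional of the model, and prove that
$$cN_*\le \NR\le CN_*\log(2+N_*).$$
The constants do not depend on $k$, and both orders of magnitude occur. The mechanism is the following. A rank locates an observation on the probability scale only to within about $n^{-1/2}$, which blurs the fine features of $f$. Neighbouring ranks, however, make nearly the same error, so that part of it can be removed by sliding a score sequence along the ranks. Our lower bound shows that, up to the logarithm, no more elaborate use of the ranks does better.

Our second result compares $\NR$ with the sample size $\NP$ of the likelihood ratio test. We prove that
$$\NR\le C\NP^{6/5}\log(2+\NP),$$
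and that $6/5$ cannot be lowered. Sharpness holds, along a sequence of angles, even for one fixed angular function that is positive, strictly increasing and absolutely continuous, as Assumption A of Ley et al.\ (2013) requires. Thus, without their finite information condition, ranks can miss the optimal rate.

Several tools are borrowed. The likelihood of the ranks is written as in Hoeffding (1951), and its second moment is bounded by the argument of Khas'minskii (1959). The pairing of a second moment bound with a weighted linear statistic, both governed by a sum of squares, comes from the random coin tossing problem of Harris and Keane (1997); see also Levin, Pemantle and Peres (2001), and Arias-Castro, Cand\`es, Helgason and Zeitouni (2008) for the detection of hidden paths. Scans of local rank statistics appear in D\"umbgen (2002) and Rohde (2008).

Section 2 describes the model and the parametric benchmark. Section 3 determines the information in signs and ranks and draws the consequences for estimation. Section 4 gives the worst-case efficiency and the examples. The proofs are in the Appendix.

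\section{Spherical model and parametric benchmark}

Let $k\ge2$, and let $\lambda$ be the uniform probability measure on $\mathcal S^{k-1}$. Under $\P_{\tb;f}$, the observations $\Xb_1,\dots,\Xb_n$ are i.i.d.\ with $\lambda$-density $\xb\mapsto f(\xb'\tb)$.

\medskip
{\sc Assumption A.} The function $f:[-1,1]\to[1/M,M]$ is nondecreasing and is not constant on $(-1,1)$.
\medskip

No continuity is required. We call $f$ \emph{standard} if it is also absolutely continuous and strictly increasing. Unless stated otherwise, $c$ and $C$ are positive constants that depend on $M$ only and may change from line to line. We write $a\asymp b$ for $ca\le b\le Ca$.

Fix orthogonal unit vectors $\tb_0$ and $\vb$, and put
$$\tb_\delta:=\tb_0\cos\delta+\vb\sin\delta,\qquad p_\delta(\xb):=f(\xb'\tb_\delta),\qquad H(\delta):=\int(p_\delta-p_0)^2\,d\lambda .$$
The null hypothesis $\mathcal H_0$ states that the observations are i.i.d.\ with a density that is rotationally symmetric about $\tb_0$. The alternative is $\P_{\tb_\delta;f}$, with $0<\delta\le\pi/2$. Write $T_i:=\Xb_i'\tb_0$ and $\Sb_i:=\Sb_{\tb_0}(\Xb_i)$, and let $R_i$ be the rank of $T_i$. A \emph{rank test} is any test, possibly randomized, that depends on the data only through $(R_i,\Sb_i)_{i\le n}$.

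We compare three sample sizes. Each is the least $n$ at which power $3/4$ can be reached with size at most $1/4$.
\begin{itemize}
\item For $\NP(\delta)$, all tests are allowed, and the size is computed under $\P_{\tb_0;f}$ only.
\item For $\NV(\delta)$, the test must be valid throughout $\mathcal H_0$.
\item For $\NR(\delta)$, it must be a rank test.
\end{itemize}
Since rank tests are distribution-free, $\NP\le\NV\le\NR$.

Let $\mu$ be the uniform law on the unit sphere of $\tb_0^\perp$. For functions on that sphere, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $\int_+$ denotes integration over $\{\vb'\sv\ge0\}$. In terms of cosine and sign,
\begin{equation}\label{polar}
p_\delta(t,\sv)=f\big(t\cos\delta+(1-t^2)^{1/2}\,\vb'\sv\,\sin\delta\big).
\end{equation}
Put $\bar p(t):=\int p_\delta(t,\sv)\,d\mu(\sv)$. Let $G$ be the distribution function of $T_1$ under the alternative, and let $U_i:=G(T_i)$. Under the alternative $U_i$ is uniform on $(0,1)$, and given $U_i=u$ the sign $\Sb_i$ has $\mu$-density $1+\beta_u$, where
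$$\beta_u(\sv):=\frac{p_\delta(G^{-1}(u),\sv)}{\bar p(G^{-1}(u))}-1 .$$
We set $\beta_u:=0$ for $u\notin(0,1)$, and $b_\sv(u):=\beta_u(\sv)-\beta_u(-\sv)$ for $\vb'\sv\ge0$.

\begin{Lem}\label{basic}
Let Assumption A hold and let $0<\delta\le\pi/2$. Then
\begin{itemize}
\item[(i)] $\beta_u$ is a centred nondecreasing function of $\vb'\sv$ with $0\le1+\beta_u\le M^2$, and $0\le\langle\beta_u,\beta_w\rangle\le M^4$ for all $u,w$;
\item[(ii)] $b_\sv(u)$ is nonnegative and nondecreasing in $\vb'\sv$, and its total variation in $u$ is at most $C$;
\item[(iii)] $H$ is nondecreasing on $[0,\pi]$, and
$$H(\delta)\asymp\int_+\int b_\sv^2(u)\,du\,d\mu(\sv)\asymp\int\|\beta_u\|^2\,du .$$
\end{itemize}
\end{Lem}

The next proposition is elementary. It shows that validity under all angular functions costs only a constant factor.

\begin{Prop}\label{bench}
Let Assumption A hold and let $0<\delta\le\pi/2$. Then $\NP(\delta)\asymp\NV(\delta)\asymp1/H(\delta)$.
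\end{Prop}

\section{Rank-based inference: the information in signs and ranks}

\subsection{Anchored scores and their properties}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $\nu>0$ and an \emph{anchor} $x$, define the scores
$$a_l^\pm(x):=\E\big[\beta_{x\pm\Gamma_l/\nu}\big]\in L^2(\mu),\qquad l\ge1 .$$
In a sample of mean size $\nu$, the score $a_l^+(x)$ is the expected departure from uniformity of the $l$th sign above the quantile level $x$. Put
\begin{equation}\label{defK}
\K(\nu):=\sup_{x\in[0,1],\,\pm}\ \sum_{l\ge1}\|a_l^\pm(x)\|^2,\qquad N_*=N_*(\delta):=\inf\{\nu:\K(\nu)\ge1\}.
\end{equation}
The density of $\Gamma_l$ is $\gamma_l(y):=e^{-y}y^{l-1}/(l-1)!$. Hence, with $I_0$ the modified Bessel function, the sum in (\ref{defK}) equals
$$\nu^2\int_0^\infty\!\!\int_0^\infty\langle\beta_{x\pm y},\beta_{x\pm z}\rangle\,e^{-\nu(y+z)}I_0\big(2\nu\sqrt{yz}\big)\,dy\,dz .$$

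\begin{Lem}\label{growth}
Let Assumption A hold and let $0<\delta\le\pi/2$. The supremum in (\ref{defK}) is unchanged if $x$ ranges over $\R$. The ratio $\K(\nu)/\nu$ is nondecreasing and at most $CH(\delta)$. Consequently $N_*\ge c/H(\delta)$, and
$$\K(\nu)\le\nu/N_*\quad\text{if }\nu<N_*,\qquad\K(\nu)\ge\nu/N_*\quad\text{if }\nu>N_*.$$
\end{Lem}

The number $N_*$ is finite, by Proposition \ref{worst} below. We can now state the main result.

\begin{Prop}\label{main}
Let Assumption A hold and let $0<\delta\le\pi/2$.
\begin{itemize}
\item[(i)] For every $n$, the power of a rank test exceeds its size by at most $C(n/N_*)^{1/2}$.
\item[(ii)] If $n\ge CN_*$, there is a rank test with size at most $n\exp(-cn/N_*)$ and power at least $4/5$.
\end{itemize}
In particular,
\begin{equation}\label{sandwich}
cN_*\le\NR\le CN_*\log(2+N_*).
\end{equation}
\end{Prop}

Let $\Sb_{[i]}$ be the sign of the observation with rank $i$. Take an anchor that nearly attains the supremum in (\ref{defK}), say with direction $+$, and write $a_l:=a^+_l(x)$. The test in part (ii) uses the sliding statistic
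\begin{equation}\label{slide}
\max_{0\le j<N}L_j,\qquad L_j:=\sum_{l=1}^{N-j}a_l\big(\Sb_{[j+l]}\big),
\end{equation}
computed within each of a fixed number of subsamples, $N$ being the size of the subsample. The maximum is needed because the rank at which the anchor falls is not observed.

The proof of Proposition \ref{main} uses the model only through Lemma \ref{basic}(i). It therefore also covers the classical signed ranks on the line, with absolute constants, for every asymmetric alternative density $p$ such that $p(x)\ge p(-x)$ for $x>0$. There one takes $T_i=|X_i|$, $S_i={\rm sign}(X_i)$ and $M^2=2$.

\subsection{Consequences for estimation}

Call a confidence region $\mathcal C$ \emph{rank-based} if, for each $\tb_0$, rejecting when $\tb_0\notin\mathcal C$ is a rank test at $\tb_0$. A point estimator is not itself a function of the signs and ranks at one location. The estimators of Ley et al.\ (2013) are, however, asymptotically equivalent to such a function, and part (ii) below concerns representations of this kind.

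\begin{Prop}\label{estim}
Let Assumption A hold, let $n\ge2$, and let all angles $\delta,\delta_n$ belong to $(0,\pi/2]$. Here constants may also depend on $k$.
\begin{itemize}
\item[(i)] Every rank-based region with coverage at least $1-\alpha$ satisfies
$$\P_{\tb_\delta;f}(\tb_0\in\mathcal C)\ge1-\alpha-C\{n/N_*(\delta)\}^{1/2}.$$
Conversely, there is a rank-based region, depending on $f$ and $n$ only, with coverage at least $1-1/n$, for which this probability is at most $1/5+C/n$ for all $\tb_0,\vb,\delta$ such that $n\ge CN_*(\delta)\log n$.
\item[(ii)] Suppose that $n/N_*(\delta_n)\to0$. No estimator can, under both $\P_{\tb_0;f}$ and $\P_{\tb_{\delta_n};f}$, have error $o_\P(\delta_n)$ and lie within $o_\P(\delta_n)$ of a given function of $(R_i,\Sb_i)_{i\le n}$.
\item[(iii)] The maximum likelihood estimator over a suitable finite net has angular error at most $\delta+n^{-4}$, with probability at least $1-C/n$, whenever $nH(\delta)\ge C\log n$.
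\end{itemize}
\end{Prop}

\section{Relative efficiencies and examples}

\subsection{The worst case}

\begin{Prop}\label{worst}
Let Assumption A hold and let $0<\delta\le\pi/2$. Then $N_*\le CH(\delta)^{-6/5}$. Hence
$$\NR\le C\NP^{6/5}\log(2+\NP),$$
with a constant that depends on $M$ but not on $k$.
\end{Prop}

All our examples have the form
\begin{equation}\label{frho}
f_\rho(t)\propto2+t+\rho([-1,t]),
\end{equation}
where $\rho$ is an absolutely continuous probability measure on $[-1/2,1/2]$. These functions are standard and satisfy Assumption A with $M=4$. In the examples $k\ge2$ is arbitrary but fixed, and constants may depend on it.

Fix a $C^\infty$ probability density $\psi$ on $\R$ that vanishes outside $[0,1]$. For an integer $m\ge1$ and $\delta\le1/(32m)$, let $\rho_{m,\delta}$ have density
$$t\mapsto\frac1{m\delta}\sum_{j=1}^m\psi\Big(\frac{t-j/(4m)}{\delta}\Big).$$
The corresponding angular function is a smooth staircase with $m$ steep steps.

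\begin{Prop}\label{sharp}
Consider the angular functions (\ref{frho}).
\begin{itemize}
\item[(i)] If $m\ge4$, $\delta=m^{-4}$ and $\rho=\rho_{m,\delta}$, then $\NP(\delta)\asymp m^5$ and $\NR(\delta)\ge cm^6$.
\item[(ii)] There are a fixed $\rho$ and angles $\delta_l\to0$ such that $\NP(\delta_l)\to\infty$ and, for large $l$,
$$\NR(\delta_l)\ge c\big\{\NP(\delta_l)/\log\NP(\delta_l)\big\}^{6/5}.$$
\item[(iii)] If $\rho=\rho_{1,\delta}$ and $\delta$ is small enough, then
$$\NP(\delta)\asymp N_*(\delta)\asymp\delta^{-1},\qquad \NR(\delta)\asymp\delta^{-1}\log(1/\delta).$$
\end{itemize}
\end{Prop}

Parts (i) and (ii) show that the exponent $6/5$ is exact. Each function in (i) has finite Fisher information, so the efficiency of ranks is not uniform over regular models, even in rate. Part (iii) shows that the logarithm in (\ref{sandwich}) cannot be dropped. The other end of (\ref{sandwich}) is reached by $f(t)\propto2+t$. There $H(\delta)\asymp\delta^2$ and $\E[\vb'\Sb_1]\asymp\delta$, so the test based on $\sum_i\vb'\Sb_i$ gives $\NR\asymp N_*\asymp\delta^{-2}$.

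\subsection{Cantor angular functions and linear rank statistics}

We next give fixed angular functions for which a power is lost at all small angles. For $0<d<1$, let $\sigma_d$ be the natural probability measure on the two-piece Cantor set in $[0,1/4]$ with contraction ratio $2^{-1/d}$. We use only the familiar property
\begin{equation}\label{ahlfors}
\sigma_d([t-r,t+r])\asymp r^d\qquad(t\in{\rm supp}\,\sigma_d,\ 0<r\le1),
\end{equation}
where constants may now depend on $d$. Let $\zeta$ be the absolutely continuous law with $\zeta([0,r])=\log4/\log(1/r)$ for $0<r\le1/4$. Convolution with $\zeta$ makes $\sigma_d$ absolutely continuous at only a logarithmic cost in roughness.

\begin{Prop}\label{cantor}
Let $0<d<1$ and $f=f_\rho$ with $\rho=\sigma_d*\zeta$. As $\delta\to0$,
$$\NP(\delta)=\delta^{-(1+d)+o(1)},\qquad\NR(\delta)=\delta^{-e(d)+o(1)},$$
where
$$e(d):=\begin{cases}(1+3d)/(1+d)&\text{if }d\le1/3,\\ 4/(3-d)&\text{if }d\ge1/3.\end{cases}$$
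\end{Prop}

One has $e(d)>1+d$ for every $d\in(0,1)$. For instance, at $d=1/3$, Proposition \ref{estim} shows that likelihood locates the pole to within $n^{-3/4+o(1)}$, whereas rank-based confidence regions cannot resolve angles $n^{-2/3-\varepsilon}$ for any $\varepsilon>0$.

The central sequences of Ley et al.\ (2013) are linear in the signs. Such statistics face a further limit, even if their scores are tuned to $n$, $f$ and $\delta$.

\begin{Prop}\label{linear}
Let $0\le d<1$ and $f=f_{\rho_n}$, where $\rho_n(J)\le C|J|^d$ for all intervals $J$; for $d=0$ this is no restriction. Let $\delta_n=o(n^{-(3-d)/4})$, and let $K_n(1),\dots,K_n(n)$ be any real numbers whose squares sum to one. Then the $L^1$-Wasserstein distance between the laws of $\sum_iK_n(R_i)\Sb_i$ under $\mathcal H_0$ and under $\P_{\tb_{\delta_n};f}$ tends to zero. In particular, any null limit law is also the limit law under the alternative.
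\end{Prop}

For $d<1/3$, the sliding statistic (\ref{slide}) thus detects rotations that are smaller, by a power of $n$, than any rotation affecting the limit law of a standardized linear statistic. Table 1 lists some values.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccccc|}
\hline
Cantor dimension $d$&$0.1$&$0.2$&$1/3$&$0.5$&$\log2/\log3$\\
\hline
Likelihood ratio test&1.100&1.200&1.333&1.500&1.631\\
Best rank test&1.182&1.333&1.500&1.600&1.688\\
Linear rank statistics (lower bound)&1.379&1.429&1.500&1.600&1.688\\
\hline
\end{tabular}
\caption{\small Exponents of $1/\delta$ in the required sample size, from Propositions \ref{cantor} and \ref{linear}.}
\end{table}

Two questions remain open. We do not know which power of the logarithm, between $0$ and $1$, is correct in Proposition \ref{worst}. Also, our rank-based upper bounds concern tests and the probability of covering a given false value; we have not constructed a point estimator with a sign-and-rank representation at the limiting rate.

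\appendix
\section{Proofs}

\noindent{\bf Proof of Lemma \ref{basic}.}
The monotonicity statements and the bounds on $\beta_u$ follow from (\ref{polar}). Two nondecreasing functions of the same random variable have nonnegative covariance, so $\langle\beta_u,\beta_w\rangle\ge0$.

With $t=\cos r$, the argument of $f$ in (\ref{polar}) is a sinusoid in $r\in[0,\pi]$, and has at most two monotone pieces. Thus $p_\delta(\cdot,\sv)$ and its average $\bar p$ have total variation at most $2M$. Both take values in $[1/M,M]$, so their ratio has variation at most $C$. This proves (i) and (ii).

Let $0\le\delta_1<\delta_2\le\pi$, let $\eb:=\tb_{\delta_1}-\tb_{\delta_2}$, and let $\tau$ be the reflection in $\eb^\perp$. It exchanges $\tb_{\delta_1}$ and $\tb_{\delta_2}$, so
$$\int p_0(p_{\delta_1}-p_{\delta_2})\,d\lambda=\int_{\eb'\xb>0}(p_0-p_0\circ\tau)(p_{\delta_1}-p_{\delta_2})\,d\lambda .$$
Since $\eb'\tb_0\ge0$, both factors on the right are nonnegative. Hence $H(\delta_1)\le H(\delta_2)$.

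Next, $p_\delta(t,-\sv)=p_{-\delta}(t,\sv)$, which gives
$$\int_+\int b_\sv^2\,du\,d\mu=\frac12\int\frac{(p_\delta-p_{-\delta})^2}{\bar p}\,d\lambda\ge\frac{H(2\delta)}{2M}\ge\frac{H(\delta)}{2M}.$$
The left side is at most $2\int\|\beta_u\|^2du=2\int(p_\delta-\bar p)^2/\bar p\,d\lambda$. This is at most $2MH(\delta)$, because $\bar p$ is the $L^2(\lambda)$-projection of $p_\delta$ on the functions of $t$, and $p_0$ is such a function.
\cqfd

\noindent{\bf Proof of Proposition \ref{bench}.}
The chi-square divergence of $\P_{\tb_\delta;f}$ from $\P_{\tb_0;f}$ is at most $(1+MH(\delta))^n-1$. A total variation distance of $1/2$ requires this to be at least $1$, so $\NP\ge c/H(\delta)$.

The statistic $\Lambda:=\prod_ip_\delta(T_i,\Sb_i)/\bar p(T_i)$ has mean one throughout $\mathcal H_0$. Rejecting when $\Lambda\ge4$ therefore has size at most $1/4$. Under the alternative, by Lemma \ref{basic}(iii),
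$$\P(\Lambda<4)\le2\E[\Lambda^{-1/2}]=2\Big(1-\frac12\int(p_\delta^{1/2}-\bar p^{1/2})^2d\lambda\Big)^n\le2e^{-cnH(\delta)}.$$
As $H(\delta)\le M^2$, this gives $\NV\le C/H(\delta)$.
\cqfd

\noindent{\bf Proof of Lemma \ref{growth}.}
By symmetry, consider the direction $+$. For $x>1$ the scores vanish. For $x<0$ we have $a^+_l(x)=\E[a^+_{l-N}(0)]$, where $N$ is Poisson with mean $\nu|x|$ and $a_j^+(0):=0$ for $j\le0$. By Jensen's inequality, the sum at $x$ is at most the sum at $0$. Jensen's inequality and $\sum_l\gamma_l=1$ also give $\K(\nu)\le\nu\int\|\beta_u\|^2du\le C\nu H(\delta)$.

Let $\nu<\tilde\nu$. Obtain the process of rate $\nu$ by retaining each point of the process of rate $\tilde\nu$ independently with probability $\nu/\tilde\nu$. Let $w_{lj}$ be the probability that the $l$th retained point is the $j$th original one. Then $\sum_jw_{lj}=1$ and $\sum_lw_{lj}=\nu/\tilde\nu$, and the scores at the two rates satisfy $a_l=\sum_jw_{lj}\tilde a_j$. Hence
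$$\sum_l\|a_l\|^2\le\frac{\nu}{\tilde\nu}\sum_j\|\tilde a_j\|^2 .$$
So $\K(\nu)/\nu$ is nondecreasing, and the remaining claims follow from the definition of $N_*$.
\cqfd

The following comparison transfers Poisson calculations to the order statistics $U_{(1)}<\dots<U_{(n)}$ of a uniform sample.

\begin{Lem}\label{dom}
For $1\le r\le\lceil n/2\rceil$, the law of $(U_{(l)})_{l\le r}$ is at most an absolute constant times the law of $(\Gamma_l/n)_{l\le r}$. The same holds for $(U_{(n+1-l)})_{l\le r}$ and $(1-\Gamma_l/n)_{l\le r}$.
\end{Lem}

\noindent{\bf Proof.}
Write $\pi_j(y):=e^{-y}y^j/j!$. The ratio of the two densities at $(u_1,\dots,u_r)$, with $u_r<1$, is
$$\frac{n!\,(1-u_r)^{n-r}}{(n-r)!\,n^re^{-nu_r}}=\frac{\pi_{n-r}(n(1-u_r))}{\pi_n(n)}\le\frac{\pi_{n-r}(n-r)}{\pi_n(n)}.$$
This is bounded, since $\pi_j(j)\asymp(j+1)^{-1/2}$. The second claim follows by symmetry.
\cqfd

\noindent{\bf Proof of Proposition \ref{main}(i).}
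Under both hypotheses, the rank vector is a uniform permutation independent of $(\Sb_{[i]})_{i\le n}$. It suffices to compare the two laws of the latter. The null law is $\mu^{\otimes n}$. With respect to it, the alternative law has density $\E\prod_i\{1+\beta_{U_{(i)}}(\sv_i)\}$. Their chi-square divergence $\chi_n^2$ is thus given by
\begin{equation}\label{chi}
1+\chi_n^2=\E\prod_{i=1}^n(1+\xi_i),\qquad\xi_i:=\langle\beta_{U_{(i)}},\beta_{\tilde U_{(i)}}\rangle\in[0,M^4],
\end{equation}
where a tilde denotes an independent copy.

Let $\Pi_1$ be the product over $i\le\lceil n/2\rceil$, and $\Pi_2$ the product over the other indices. Then
$$2\chi_n^2\le\E[\Pi_1^2-1]+\E[\Pi_2^2-1],$$
and both integrands are nonnegative. With $D:=2+M^4$ we have $(1+\xi_i)^2\le1+D\xi_i$. Put $\eta_l:=\langle\beta_{\Gamma_l/n},\beta_{\tilde\Gamma_l/n}\rangle\ge0$. Lemma \ref{dom} gives
\begin{equation}\label{expand}
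\E[\Pi_1^2-1]\le C\sum_{j\ge1}D^j\,\E\sum_{l_1<\dots<l_j}\eta_{l_1}\cdots\eta_{l_j}.
\end{equation}
Condition on the first $l\ge0$ points of both processes, with $\Gamma_0=\tilde\Gamma_0=0$. By the Markov property, the conditional mean of $\sum_{i>l}\eta_i$ is
$$\sum_{i\ge1}\big\langle a_i^+(\Gamma_l/n),a_i^+(\tilde\Gamma_l/n)\big\rangle,$$
the scores being taken at $\nu=n$. By the Cauchy--Schwarz inequality this is at most $\K(n)$. As all terms are nonnegative, we may sum out $l_j,l_{j-1},\dots,l_1$ in turn. The $j$th expectation in (\ref{expand}) is therefore at most $\K(n)^j$. The product $\Pi_2$ is treated in the same way, with the direction $-$.

It follows that $\chi_n^2\le C\K(n)$ when $\K(n)\le1/(2D)$. The total variation distance is at most $\min(1,\chi_n/2)$, hence at most $C\K(n)^{1/2}$ in all cases. Lemma \ref{growth} gives the claim for $n<N_*$, and it is trivial for $n\ge N_*$.
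\cqfd

\noindent{\bf Proof of Proposition \ref{main}(ii) and of (\ref{sandwich}).}
Put $\nu:=n/400$, which exceeds $N_*$ if $C$ is large. Choose $x\in[0,1]$ and a direction whose scores $a_l$ satisfy
$$A:=\sum_l\|a_l\|^2\ge\frac{\K(\nu)}2\ge\frac{n}{800N_*}.$$
Reversing the ranks if necessary, we take the direction to be $+$. We may assume that $A\ge208M^4$. Consider first a sample whose size $N$ is Poisson with mean $\nu$, and reject when (\ref{slide}) is at least $A/4$.

Under $\mathcal H_0$ and given $N$, each $L_j$ is a sum of independent centred terms bounded by $M^2$, with total variance at most $A$. Bernstein's inequality and a union bound show that the size is at most $\nu e^{-cA}$.

Under the alternative, the $U_i$ form a Poisson process of rate $\nu$ on $(0,1)$, which we continue beyond $1$. Write its points above $x$ as $x+\Gamma_l/\nu$, and let $j_0$ be the number of points below $x$. The conditional mean of $L_{j_0}$ given the process (with $L_N:=0$) is
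$$Z:=\sum_lZ_l,\qquad Z_l:=\langle a_l,\beta_{x+\Gamma_l/\nu}\rangle\in[0,M^4].$$
We have $\E Z=A$. Given $\Gamma_1,\dots,\Gamma_l$, the mean of $\sum_{i>l}Z_i$ is
$$\sum_{i\ge1}\big\langle a_{l+i},a_i^+(x+\Gamma_l/\nu)\big\rangle\le\{A\K(\nu)\}^{1/2}\le\sqrt2A .$$
Therefore $\E Z^2\le M^4A+2\sqrt2A^2\le3A^2$, and the Paley--Zygmund inequality gives $\P(Z\ge A/2)\ge1/12$. The conditional variance of $L_{j_0}$ is at most $M^2A$. By Chebyshev's inequality, $L_{j_0}<Z-A/4$ has conditional probability at most $16M^2/A\le1/13$. The power is thus at least $1/13$.

Now cut $40$ consecutive blocks of independent Poisson sizes with mean $\nu$ from the data, and reject if some block rejects. Accept if the total size exceeds $n$, which has probability at most $1/10$. This is a rank test, because the ranks within a block are determined by the overall ranks. Its size is at most $40\nu e^{-cA}$, and its power is at least $1-(12/13)^{40}-1/10>4/5$. This proves (ii).

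Part (i) gives the lower bound in (\ref{sandwich}). Since $N_*\ge c$, the upper bound follows from (ii) with $n=\lceil CN_*\log(2+N_*)\rceil$ and $C$ large.
\cqfd

\noindent{\bf Proof of Proposition \ref{estim}.}
The first claim of (i) restates Proposition \ref{main}(i). In (ii), rejecting when the given function is closer to $\tb_{\delta_n}$ than to $\tb_0$ would be a rank test whose two error probabilities tend to zero. This contradicts the same result.

For the other claims, extend $f$ by constants outside $[-1,1]$. If two locations make an angle at most $\varepsilon$, their densities differ by at most $f(t+\varepsilon)-f(t-\varepsilon)$, where $t$ is the cosine with the first location. Under $\lambda$, this cosine falls in any interval of length $2\varepsilon$ with probability at most $C\varepsilon^{1/2}$. By Fubini's theorem, the densities are within $C\varepsilon^{1/2}$ in $L^1(\lambda)$. For $\varepsilon=n^{-4}$, the laws of the two samples are within $C/n$ in total variation. Moreover, every subset of the sphere contains an $n^{-4}$-net of itself with at most $Cn^{4(k-1)}$ points.

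For the converse in (i), fix $\tb_0$ and take such a net of the alternatives with $n\ge C_1N_*(\delta)\log n$. Exclude $\tb_0$ if the test of Proposition \ref{main}(ii) rejects for some point of the net. For $C_1$ large, the size is at most $Cn^{4k-3-cC_1}\le1/n$. The power at each of these alternatives is at least $4/5-C/n$.

For (iii), use a net of the whole sphere, and replace the true location by the nearest net point at a cost $C/n$ in probability. A net point at angle at least $\delta$ from it has at least as large a likelihood with probability at most $e^{-cnH(\delta)}$. This follows from Markov's inequality for the square root of the likelihood ratio and from the monotonicity of $H$. A union bound concludes the proof.
\cqfd

The results of Section 4 rest on a lower and an upper estimate for $\K$.

\begin{Lem}\label{cells}
Let $q\ge1$, and let $J_1,\dots,J_{\lceil q\rceil}\subset\R$ be consecutive adjacent intervals of length $q/\nu$. Then
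$$\K(\nu)\ge c\,\frac{\nu^2}{q}\int_+\sum_i\Big(\int_{J_i}b_\sv\Big)^2d\mu(\sv).$$
\end{Lem}

\noindent{\bf Proof.}
Choose $x\in\R$ so that $\nu(J_i-x)=[q^2+(i-1)q,q^2+iq)$, up to endpoints. Each of these intervals lies in $[q^2,3q^2]$ and contains at least $q/2$ integers. If an integer $l$ and a real $y$ belong to the same interval, then
$$\gamma_l(y)=\frac ly\,\pi_l(l)\,e^{l\log(y/l)-(y-l)}\ge\frac ly\,\pi_l(l)\,e^{-(y-l)^2/y}\ge\frac cq .$$
Since $b_\sv\ge0$, such an $l$ satisfies $\E[b_\sv(x+\Gamma_l/\nu)]\ge c(\nu/q)\int_{J_i}b_\sv$. Also,
$$\|a_l^+(x)\|^2\ge\frac12\int_+\big(\E[b_\sv(x+\Gamma_l/\nu)]\big)^2d\mu .$$
Sum over $l$ and use the first claim of Lemma \ref{growth}.
\cqfd

\begin{Lem}\label{upper}
Let $g\ge0$ be bounded and vanish outside $(0,1)$. Let $\omega(r)$ be the supremum of $\int_Jg$ over intervals $J$ of length $r$. For $x\in[0,1]$, the sum $Q_g^\pm(x):=\sum_l\{\E\,g(x\pm\Gamma_l/\nu)\}^2$ is at most $\nu\int g^2$, and
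\begin{equation}\label{Qbound}
Q_g^\pm(x)\le3\nu^{3/2}\int_0^1g(x\pm y)\,y^{-1/2}\,\omega\big(\sqrt{y/\nu}\big)\,dy .
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
The first bound follows from Jensen's inequality and $\sum_l\gamma_l=1$. The density of $\Gamma_l/\nu$ is unimodal and bounded by $\nu l^{-1/2}$. Cut the line into intervals of length $r$, with the mode as an endpoint. The suprema of the density over these intervals sum to at most $r^{-1}+2\nu l^{-1/2}$. Hence, for every $r>0$,
$$g_l:=\E\,g(x\pm\Gamma_l/\nu)\le\omega(r)\big(r^{-1}+2\nu l^{-1/2}\big).$$
Furthermore $\sum_l\gamma_l(z)l^{-1/2}\le\{\sum_l\gamma_l(z)/l\}^{1/2}\le z^{-1/2}$. Insert these bounds, with $r=\sqrt{y/\nu}$, in the identity
$$Q_g^\pm(x)=\nu\int_0^1g(x\pm y)\sum_l\gamma_l(\nu y)\,g_l\,dy .$$
This gives (\ref{Qbound}).
\cqfd

\noindent{\bf Proof of Proposition \ref{worst}.}
In view of Propositions \ref{bench} and \ref{main}, and since $H(\delta)\le M^2$, it suffices to show that $\nu\ge1$ and $\K(\nu)\le1$ imply $H(\delta)\le C\nu^{-5/6}$.

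For $\vb'\sv\ge0$, put $z=z(\sv):=\mu\{\tilde\sv:\vb'\tilde\sv\ge\vb'\sv\}$. Since $\mu\{z\le y\}\le y$, we have $\int_+z^{-2/3}d\mu\le3$. Apply Lemma \ref{cells} with $q=\nu|J|$, and use the monotonicity of $b_\sv$ in $\vb'\sv$. This gives
\begin{equation}\label{local}
\Big(\int_Jb_\sv\Big)^2\le\frac{C|J|}{\nu z}
\end{equation}
for every interval $J$ with $|J|\ge1/\nu$. For shorter intervals (\ref{local}) holds because $b_\sv$ is bounded.

Next take $q=\nu^{1/2}$, with intervals $J_i$ of length $\nu^{-1/2}$ that cover $(0,1)$. Write $m_i:=\int_{J_i}b_\sv$ and $A_\sv:=\sum_im_i^2$. In the same way,
\begin{equation}\label{global}
\int_+A_\sv\,d\mu\le C\nu^{-3/2},\qquad A_\sv\le C\nu^{-3/2}z^{-1}.
\end{equation}

Fix $\sv$ with $z>0$. Let $V_i$ be the variation of $b_\sv$ on $J_i$, so that $\sum_iV_i\le C$. On $J_i$ put $g_i:=b_\sv-\inf_{J_i}b_\sv$. Then $0\le g_i\le\min(b_\sv,V_i)$, and so
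\begin{equation}\label{first}
\int_{J_i}g_i^2\le m_iV_i .
\end{equation}
By the coarea formula, for almost every $y>0$ the set $\{g_i>y\}$ is, up to a null set, a union of finitely many intervals, and their number $n_i(y)$ satisfies $\int_0^\infty n_i(y)\,dy\le2V_i$. By (\ref{local}), each of these intervals has length at most $C/(\nu zy^2)$. Hence
$$\int_{J_i}g_i^3=3\int_0^\infty y^2\,|\{g_i>y\}|\,dy\le\frac{CV_i}{\nu z},$$
and the Cauchy--Schwarz inequality yields
\begin{equation}\label{second}
\int_{J_i}g_i^2\le C\Big(\frac{m_iV_i}{\nu z}\Big)^{1/2}.
\end{equation}
Take the geometric mean of (\ref{first}) and (\ref{second}) with weights $1/3$ and $2/3$. H\"older's inequality and (\ref{global}) then give
$$\sum_i\int_{J_i}g_i^2\le\frac C{(\nu z)^{1/3}}\sum_i(m_iV_i)^{2/3}\le\frac{CA_\sv^{1/3}}{(\nu z)^{1/3}}\Big(\sum_iV_i\Big)^{2/3}\le C\nu^{-5/6}z^{-2/3}.$$
Finally $\inf_{J_i}b_\sv\le\nu^{1/2}m_i$, so that
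$$\int b_\sv^2\le2\nu^{1/2}A_\sv+C\nu^{-5/6}z^{-2/3}.$$
Integrating over $\sv$ and using Lemma \ref{basic}(iii), we obtain $H(\delta)\le C\nu^{-1}+C\nu^{-5/6}$.
\cqfd

\noindent{\bf Estimates for the functions (\ref{frho}).}
Let $\delta\le1/8$ and $t=G^{-1}(u)$, and abbreviate $\rho([t-r,t+r])$ to $\rho[t\pm r]$. On $[-3/4,3/4]$ the derivative of $G$ lies between $c$ and $C$, and $G$ maps this interval into $[c,1-c]$.

The argument of $f$ in (\ref{polar}) always lies within $\delta$ of $t$. If $|t|\le3/4$, it is at least $t+\delta/4$ when $\vb'\sv\ge1/2$, and at most $t-\delta/4$ when $\vb'\sv\le-1/2$. Therefore, with $g(u):=\rho[t\pm\delta]$ for $0<u<1$,
\begin{equation}\label{twosided}
\|\beta_u\|\le C\delta+Cg(u),\qquad b_\sv(u)\ge c\,\rho[t\pm\delta/4]\quad\text{if }\vb'\sv\ge1/2 .
\end{equation}
Fubini's theorem gives $\int g\le C\delta$. Lemmas \ref{basic}(iii) and \ref{upper} give
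\begin{gather}
c\int\rho[t\pm\delta/4]^2dt\le H(\delta)\le C\delta^2+C\int\rho[t\pm\delta]^2dt,\label{Hrho}\\
\K(\nu)\le C\nu\delta^2+C\sup_{x,\pm}Q_g^\pm(x).\label{Krho}
\end{gather}

Suppose in addition that $\rho(J)\le C|J|^d$ for all intervals $J$, where $0\le d<1$. Then $g\le C\delta^d$, and Fubini's theorem gives $\omega(r)\le C\delta(r+\delta)^d$. Together these yield
\begin{equation}\label{omega}
\omega(r)\le C\delta\,r\max(r,\delta)^{d-1}\le C\delta r^d .
\end{equation}
Apply Lemma \ref{dom} to each order statistic, and then Lemma \ref{upper} with $\nu=n$. Since $g$ vanishes outside $[c,1-c]$,
\begin{equation}\label{Dn}
D_n:=\sum_{i=1}^n\big(\E\|\beta_{U_{(i)}}\|\big)^2\le C\big\{n\delta^2+Q_g^+(0)+Q_g^-(1)\big\}\le Cn^{(3-d)/2}\delta^2 .
\end{equation}

\noindent{\bf Proof of Proposition \ref{sharp}.}
Let $\rho=\rho_{m,\delta}$. The function $\rho[t\pm\delta]$ is at most $1/m$ and is supported on a set of length $3m\delta$. The function $\rho[t\pm\delta/4]$ is supported on the same set and has integral $\delta/2$. By (\ref{Hrho}) and the Cauchy--Schwarz inequality,
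\begin{equation}\label{Hstair}
H(\delta)\asymp\delta/m .
\end{equation}

Moreover, $g\le1/m$, and $g$ is supported on $m$ windows of length at most $C\delta$, separated by gaps of at least $c/m$. Thus $\omega(r)\le Cm^{-1}\min(r,\delta)+C\delta r$, and
$$y^{-1/2}\omega\big(\sqrt{y/\nu}\big)\le\frac Cm\min\big(\nu^{-1/2},\delta y^{-1/2}\big)+C\delta\nu^{-1/2}.$$
In (\ref{Qbound}), use the first entry of the minimum on the first window met from $x$. On the $(j+1)$th window we have $y\ge cj/m$, and we use the second entry. Since $\sum_{j\le m}(m/j)^{1/2}\le2m$, (\ref{Krho}) becomes
\begin{equation}\label{Kstair}
\K(\nu)\le C\Big(\frac{\nu\delta}{m^2}+\frac{\nu^{3/2}\delta^2}{m}+\nu\delta^2\Big).
\end{equation}

(i) For $\delta=m^{-4}$, (\ref{Hstair}) gives $\NP\asymp m^5$. The right side of (\ref{Kstair}) is less than $1$ for $\nu\le cm^6$. So $N_*\ge cm^6$, and (\ref{sandwich}) applies.

(ii) Put $m_l:=2^{4^l}$, $\delta_l:=m_l^{-4}=1/m_{l+1}$ and $\rho:=\sum_{j\ge1}2^{-j}\rho_{m_j,\delta_j}$. Consider the angle $\delta_l$. For $j<l$, the density of $\rho_{m_j,\delta_j}$ is at most $C/\delta_j\le Cm_l$, so $\rho_{m_j,\delta_j}[t\pm\delta_l]\le Cm_l^{-3}$. For $j>l$, counting the steps that meet the interval gives $\rho_{m_j,\delta_j}[t\pm\delta_l]\le C(\delta_l+1/m_j)\le C\delta_l$.

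The terms with $j\ne l$ thus add at most $Cm_l^{-3}$ to $g$. By the first bound of Lemma \ref{upper}, (\ref{Kstair}) holds for $(m_l,\delta_l)$ with an additional term $C\nu m_l^{-6}$. Hence $\NR(\delta_l)\ge cm_l^6$. On the other hand, (\ref{Hrho}) gives $c4^{-l}m_l^{-5}\le H(\delta_l)\le Cm_l^{-5}$. Therefore $cm_l^5\le\NP(\delta_l)\le Cm_l^5\log m_l$, and the claim follows.

(iii) By (\ref{Hstair}), $\NP\asymp1/\delta$ and $N_*\ge c/\delta$. The minorant of $b_\sv$ in (\ref{twosided}) has integral at least $c\delta$ over a window of length at most $C\delta$. It therefore has integral at least $c\delta$ over some interval of length $\delta$. Lemma \ref{cells} with $q=\nu\delta\ge1$ gives $\K(\nu)\ge c\nu\delta$. Hence $N_*\asymp1/\delta$ and $\NR\le C\delta^{-1}\log(1/\delta)$.

For the lower bound, return to (\ref{chi}) and put $Y:=\sum_i\xi_i\ge0$. Then
$$\chi_n^2\le\E[e^Y-1]\le\E[Ye^Y]\le(\E Y)^{1/2}(\E e^{3Y})^{1/2}.$$
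By (\ref{Dn}) with $d=0$, $\E Y\le D_n\le Cn^{3/2}\delta^2$. Also $Y\le M^2\sum_i\|\beta_{U_i}\|$, a sum of bounded i.i.d.\ terms with mean at most $C\delta$. So $\E e^{3Y}\le e^{Cn\delta}$. If $c$ is small enough, $\chi_n^2\to0$ as $\delta\to0$, uniformly over $n\le c\delta^{-1}\log(1/\delta)$.
\cqfd

\noindent{\bf Proof of Proposition \ref{cantor}.}
Write $\ell:=\log(1/\delta)$. By (\ref{ahlfors}) and the definition of $\zeta$,
\begin{equation}\label{conv}
\rho(J)\le C|J|^d,\qquad\rho[t\pm\delta/4]\ge c\,\ell^{-1}\sigma_d[t\pm\delta/8].
\end{equation}
Property (\ref{ahlfors}) also gives $\sigma_d[t\pm\delta/8]^2\ge c\delta^d\sigma_d[t\pm\delta/16]$. Hence (\ref{Hrho}) yields $c\ell^{-2}\delta^{1+d}\le H(\delta)\le C\delta^{1+d}$, which proves the claim on $\NP$.

We show that, for $\delta^{-1}\le\nu\le\delta^{-2}$,
\begin{equation}\label{Kcantor}
c\,\ell^{-2}\Phi(\nu)\le\K(\nu)\le C\ell\,\Phi(\nu),\qquad\Phi(\nu):=\max\big(\nu^{(3-d)/2}\delta^2,\ \nu^{1+d}\delta^{1+3d}\big).
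\end{equation}
The equation $\Phi(\nu)=1$ has the solution $\nu=\delta^{-e(d)}$, and $1<e(d)<2$. Thus (\ref{Kcantor}) and the monotonicity of $\K$ imply $N_*=\delta^{-e(d)+o(1)}$, and (\ref{sandwich}) completes the proof.

For the upper bound, put $y_0:=\nu\delta^2\in[\delta,1]$. By (\ref{Qbound}) and (\ref{omega}),
$$Q_g^\pm(x)\le C\nu^{(3-d)/2}\delta\int_0^1g(x\pm y)\max(y,y_0)^{(d-1)/2}dy .$$
Split the integral at the points $2^jy_0$, and use $\omega(y)\le C\delta y^d$ on each piece. The integral is at most
$$C\delta\sum_{j\ge0:\,2^jy_0\le2}(2^jy_0)^{(3d-1)/2}\le C\delta\,\ell\max\big(1,y_0^{(3d-1)/2}\big).$$
With (\ref{Krho}), this gives the upper bound in (\ref{Kcantor}).

For the lower bound, let $r\in\{\delta,\nu^{-1/2}\}$, $q:=\nu r\ge1$ and $y:=\nu r^2$, so that $\delta\le r\le y\le1$. Centre the intervals of Lemma \ref{cells} so that their union $I$ has midpoint $G(t_0)$, with $t_0\in{\rm supp}\,\sigma_d$. The length of $I$ lies in $[y,2y]$. Put $h(u):=\sigma_d[G^{-1}(u)\pm\delta/8]$ on $(0,1)$, and $h:=0$ elsewhere. Since $I\supset G([t_0-cy,t_0+cy])$, Fubini's theorem and (\ref{ahlfors}) give $\int_Ih\ge c\delta y^d$.

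If $h$ does not vanish identically on $J_i$, then the $Cr$-neighbourhood of $J_i$ has mass at least $cr^d$ for the image of $\sigma_d$ under $G$. These neighbourhoods have bounded overlap, and their union has mass at most $Cy^d$. There are thus at most $C(y/r)^d$ such intervals, and the Cauchy--Schwarz inequality gives
$$\sum_i\Big(\int_{J_i}h\Big)^2\ge c\,\delta^2y^dr^d .$$
By Lemma \ref{cells}, (\ref{twosided}) and (\ref{conv}), $\K(\nu)\ge c\,\ell^{-2}\nu^{1+d}\delta^2r^{3d-1}$. The two values of $r$ give the two terms of $\Phi$.
\cqfd

\noindent{\bf Proof of Proposition \ref{linear}.}
Work under the alternative. Given the $U_i$, couple each $\Sb_{[i]}$ maximally with a variable $\Sb_i^0$ of law $\mu$, independently over $i$. The $\Sb^0_i$ are i.i.d., so $\sum_iK_n(i)\Sb_i^0$ has the null law of the statistic. The conditional probability that $\Sb_{[i]}\ne\Sb_i^0$ is at most $\|\beta_{U_{(i)}}\|/2$. Hence
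$$\E\Big\|\sum_iK_n(i)\big(\Sb_{[i]}-\Sb_i^0\big)\Big\|\le\sum_i|K_n(i)|\,\E\|\beta_{U_{(i)}}\|\le D_n^{1/2},$$
which tends to zero by (\ref{Dn}).
\cqfd

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. {\it Ann. Statist.} {\bf 36}, 1726--1757.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item D\"umbgen, L. (2002). Application of local rank tests to nonparametric regression. {\it J. Nonparametr. Stat.} {\bf 14}, 511--537.
\item H\'ajek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. {\it Ann. Statist.} {\bf 2}, 75--83.
\item H\'ajek, J. and \v{S}id\'ak, Z. (1967). {\it Theory of Rank Tests}. Academia, Prague.
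\item Hallin, M. and Werker, B. J. M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. {\it Bernoulli} {\bf 9}, 137--165.
\item Harris, M. and Keane, M. (1997). Random coin tossing. {\it Probab. Theory Related Fields} {\bf 109}, 27--37.
\item Hoeffding, W. (1951). ``Optimum'' nonparametric tests. {\it Proc. Second Berkeley Symp. Math. Statist. Probab.}, 83--92.
\item Janssen, A. and Mason, D. M. (1990). {\it Non-Standard Rank Tests}. Lecture Notes in Statistics {\bf 65}. Springer, New York.
\item Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. {\it Theory Probab. Appl.} {\bf 4}, 309--318.
\item Levin, D. A., Pemantle, R. and Peres, Y. (2001). A phase transition in random coin tossing. {\it Ann. Probab.} {\bf 29}, 1637--1649.
\item Ley, C., Swan, Y., Thiam, B. and Verdebout, T. (2013). Optimal $R$-estimation of a spherical location. {\it Statist. Sinica} {\bf 23}, 305--332. arXiv:1109.4962.
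\item Paindaveine, D. and Verdebout, T. (2015). Optimal rank-based tests for the location parameter of a rotationally symmetric distribution on the hypersphere. In {\it Mathematical Statistics and Limit Theorems}. Springer, Cham.
\item Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. {\it Ann. Statist.} {\bf 36}, 1346--1374.
\item Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\item Watson, G. S. (1983). {\it Statistics on Spheres}. Wiley, New York.
\end{list}

\end{document}
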